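# Ghosts in Differential Clustering: How Far Can the Top-Scoring Samples Be from Novelty?

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral differential clustering compares a test generative model $P$ with a reference $Q$ through the kernel covariance difference $C_P-\rho C_Q$. Each eigenfunction with a positive eigenvalue is reported as a novel mode and is illustrated by the test samples on which it is largest. We ask whether those samples come from the region where $P$ exceeds $\rho Q$. They need not: in dimension at least two, every continuous strictly positive definite kernel admits modes in which an underrepresented sample outscores all novel samples by an arbitrary factor. For the Gaussian kernel with bandwidth $\sigma$, we determine how far from the novel region such a *ghost* can lie. Over modes with eigenvalue at least $\tau$, the worst-case distance is $(\sqrt2/\pi+o(1))\,\sigma\log^{3/2}(1/\tau)$ as $\tau\to0$, uniformly in the dimension. The upper bound assumes no mixture structure, separation or eigengap, and it extends to the random-feature algorithm FINC.

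## 1. Introduction

The KEN method [1] and its scalable version FINC [2] explain how two generative models differ by exhibiting samples. They diagonalize a difference of kernel covariance matrices, score the test samples with the leading eigenfunctions, and display the highest-scoring ones. The viewer concludes that the test model overproduces images of this kind.

The last step needs justification. A positive eigenvalue shows that the squared score is larger *on average* under $P$ than under $\rho Q$. It does not say where the score peaks. For well-separated clusters the two notions agree. When the models overlap, however, an eigenfunction must be small where the reference dominates, and this constraint can push its peak elsewhere.

In this work, we ask whether the peak stays in the novel region, and how far it can move if it does not. The tails of the Gaussian kernel suggest a distance of order $\sigma\sqrt{\log(1/\lambda)}$ for a mode with eigenvalue $\lambda$. The correct exponent is $3/2$, because a chain of reference points can carry a mode far beyond the range of the kernel. Our contributions are:

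- Proving that no continuous strictly positive definite kernel rules out ghosts in dimension $d\ge2$, although one does for $d=1$,
- Finding the worst-case ghost distance for the Gaussian kernel, with its exact leading constant, uniformly in $d$,
- Extending the guarantee to FINC with finitely many samples and features,
- Giving another display rule whose error is only $O(\sigma\sqrt{\log(1/\lambda)})$.

## 2. Related Work

**Spectral comparison of generative models.** Zhang, Li and Farnia [1] relate the positive spectrum of $C_P-\rho C_Q$ to mode frequencies in well-separated mixtures. Zhang, Jalali, Li and Farnia [2] approximate this spectrum with random Fourier features [3] and define the score studied here. Later work adapts spectral comparison to prompt-conditioned models [4] and to embeddings [5]. To our knowledge, the location of the top-scoring samples has not been studied for general pairs of distributions.

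**Decay of eigenfunctions.** For a single distribution, Shi, Belkin and Yu [6] show that kernel eigenfunctions decay like the kernel away from the support. For a signed measure, their argument does not distinguish the positive part from the negative part. Our upper bound uses the exponential weights of Combes and Thomas [7]. Standard estimates of this type [7, 8] give a decay rate that is a power of the spectral gap, here $\lambda$. We obtain a rate of order $1/\sqrt{\log(1/\lambda)}$. We apply the weight in phase space, as in microlocal exponential estimates [9], using the complex exponential random features of [10].

**Stability of kernel interpolation.** Ghosts are related to overshoot in interpolation. Lebesgue constants are known to be bounded for certain kernels on quasi-uniform nodes [11]. Our proof of Theorem 1 shows that on a square, no continuous strictly positive definite kernel has them bounded over all node sets. Our Gaussian example uses the observation of Platte and Driscoll [12] that an equispaced Gaussian expansion is a weighted polynomial in an exponential variable, and can therefore show a Runge phenomenon.

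## 3. Preliminaries

### 3.1. Kernel Covariance Differences and Novel Modes

Let $k$ be a positive semidefinite kernel on $\mathbb R^d$, with reproducing kernel Hilbert space $\mathcal H$ and feature map $\phi(x)=k(x,\cdot)$. For a finite signed measure $\nu$, write $K\nu=\int\phi(x)\,d\nu(x)$. Fix $\rho\ge1$. Given probability measures $P$ and $Q$, put $\mu=P-\rho Q$, with Jordan decomposition $\mu_+-\mu_-$. The operator $\Lambda=C_P-\rho C_Q$ acts on $\mathcal H$ by

$$\Lambda f=K(f\mu).$$

A *novel mode* is a nonzero $f\in\mathcal H$ with $\Lambda f=\lambda f$ and $\lambda>0$. Since the sign of $f$ is arbitrary, we take the *score* of $x$ to be $|f(x)|$.

For the Gaussian kernel $k(x,x')=\exp(-|x-x'|^2/2\sigma^2)$, a mode of unit norm satisfies

$$|f|\le1,\qquad \lambda=\int f^2\,d\mu\le\int f^2\,d\mu_+. \tag{1}$$

### 3.2. FINC Scores

FINC takes independent samples $x_1,\dots,x_n\sim P$ and $y_1,\dots,y_m\sim Q$. It draws independent centered Gaussian frequencies $\omega_1,\dots,\omega_r$ with covariance $\sigma^{-2}I$ and forms the unit vectors

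$$\tilde\phi(x)=r^{-1/2}\bigl(\cos(\omega_j\cdot x),\,\sin(\omega_j\cdot x)\bigr)_{j\le r}.$$

It then diagonalizes $\tilde\Lambda=\tilde C_X-\rho\tilde C_Y$, where $\tilde C_X$ and $\tilde C_Y$ are the sample averages of $\tilde\phi\tilde\phi^\top$. Up to scale, an eigenvector $u$ assigns $x$ the score $|u^\top\tilde\phi(x)|$.

### 3.3. The Novel Region and Ghosts

The *novel region* is $\mathcal N=\operatorname{supp}\mu_+$. For continuous densities $p,q$, it is the closure of $\{p>\rho q\}$. It is always defined from the populations and not from the samples.

A *ghost* of a novel mode $f$ is a point $y\notin\mathcal N$ with $|f(y)|\ge\sup_{\mathcal N}|f|$. Thus a top-scoring point of $\operatorname{supp}P$ is either in $\mathcal N$ or a ghost. For the Gaussian kernel, define

$$R_d(\tau)=\sup\ \operatorname{dist}(y,\mathcal N).$$

The supremum is over all $P,Q$ on $\mathbb R^d$, all novel modes with eigenvalue at least $\tau$, and all their ghosts $y$. We write $P(y)$ for $P(\{y\})$.

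## 4. Locating the Top-Scoring Samples of a Novel Mode

On the real line, the Laplace kernel $e^{-|x-x'|}$ has no ghosts. Its modes vanish at infinity and satisfy $f''=f-2f\mu/\lambda$ as distributions. Outside $\mathcal N$, the function $|f|$ is therefore strictly convex wherever it is positive, so it cannot attain its maximum there. Our first result shows that this has no analogue in higher dimensions, even up to a constant factor.

**Theorem 1.** *Let $d\ge2$. Suppose that on some two-dimensional square in $\mathbb R^d$ the kernel $k$ is continuous, and $\phi(x),\phi(x')$ are linearly independent whenever $x\ne x'$. Then for every $\rho\ge1$ and $A>1$ there are finitely supported $P,Q$, a novel mode $f$ and a point $y$ such that*

$$0<P(y)<Q(y),\qquad |f(y)|>A\,|f(x)|\quad\text{for all }x\in\operatorname{supp}P\setminus\{y\}.$$

No shift invariance or smoothness is assumed. The theorem covers the Laplace and Matérn kernels, and almost surely covers FINC's own random kernel for $r\ge2$. The mode it produces need not be the leading one.

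Since ghosts cannot be excluded, we next ask how far away they can be.

**Theorem 2.** *Fix $\rho\ge1$. For the Gaussian kernel, as $\tau\to0$ and uniformly in $d\ge1$,*

$$R_d(\tau)=\Bigl(\frac{\sqrt2}{\pi}+o(1)\Bigr)\,\sigma\log^{3/2}\frac1\tau .$$

*The lower bound is attained by finitely supported $P,Q$ on a line and by their leading mode, whose eigenvalue is simple. In these examples the ghost $y$ is the unique top-scoring point of $\operatorname{supp}P$, and $0<P(y)<Q(y)$.*

The constant has a short informal explanation. Take $\sigma=1$, $L=\log(1/\tau)$ and a standard Gaussian vector $\xi$. Conjugating the kernel by $e^{v\cdot x}$ and symmetrizing gives

$$k(x,x')\cosh\bigl(v\cdot(x-x')\bigr)=e^{|v|^2/2}\,\mathbb E\bigl[\cos(v\cdot\xi)\,e^{i\xi\cdot(x-x')}\bigr].$$

Positivity can fail only when $|v\cdot\xi|>\pi/2$. This event has probability at most $\tau$ if $|v|\le\pi/\sqrt{8L}$, so modes should decay at that rate. By (1), a score can exceed the best novel score by a factor of at most $e^{L/2}$. Dividing $L/2$ by the rate gives $\frac{\sqrt2}{\pi}L^{3/2}$.

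The main difficulty is that $\mathcal N$ may surround $y$. The proof therefore needs a nonlinear weight whose estimates do not depend on $d$. The resulting argument tolerates errors in the eigenvalue equation, so it also applies to the algorithm.

**Theorem 3.** *Fix $\rho\ge1$ and $b>\sqrt2/\pi$. There are constants $\tau_0,C>0$, independent of $d,P,Q$, with the following property. Let $\tau\le\tau_0$, $\delta\in(0,1)$ and*

$$\min\{n,m,r\}\ge C\tau^{-5}\log(2n/\delta).$$

*With probability at least $1-\delta$, for every eigenvector of $\tilde\Lambda$ with eigenvalue at least $\tau$, each top-scoring test sample lies within $b\,\sigma\log^{3/2}(1/\tau)$ of $\mathcal N$. The statement is false for every $b<\sqrt2/\pi$.*

The exponent $3/2$ comes from ranking samples by their scores. The same mode locates the novel region more accurately if neighborhoods are ranked by their contribution to the eigenvalue.

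**Proposition 1.** *Let $f$ be a unit-norm Gaussian novel mode with eigenvalue $\lambda$, and put $a=\sigma\sqrt{2\log(4/\lambda)}$. Choose a maximal set $z_1,\dots,z_p$ in $\operatorname{supp}P\cap\{f^2\ge\lambda/2\}$ with pairwise distances greater than $a$. Let $B_j$ be the closed ball of radius $a$ around $z_j$, with the earlier balls removed. Then $p\le4/\lambda$, and any $j$ maximizing $\int_{B_j}f^2\,d\mu$ satisfies*

$$\int_{B_j}f^2\,d\mu\ge\lambda^2/8,\qquad \operatorname{dist}(z_j,\mathcal N)\le a.$$

All proofs are in Appendix A.

## 5. A Numerical Example

Ghosts also occur at large eigenvalues. Let $\sigma=\rho=1$ and define $a\approx0.286$ by $e^{-a^2/2}=0.96$. Take

$$P=\tfrac12\delta_0+\tfrac12\delta_{-1/2},\qquad Q=\tfrac12\delta_a+\tfrac12\delta_{-1/2}.$$

The function $f=\phi(0)-\frac34\phi(a)$ has $f(0)=0.28$ and $f(a)=0.21$. Hence $\Lambda f=0.14f$, and $f$ is the only novel mode up to scale. However, $f(-1/2)\approx0.33$. The displayed sample type is the one that the two models generate equally often.

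## 6. Conclusion

The top-scoring samples of a novel mode need not be novel, and in dimension at least two no continuous strictly positive definite kernel corrects this. For the Gaussian kernel they lie within $(\sqrt2/\pi+o(1))\sigma\log^{3/2}(1/\lambda)$ of the novel region, and this bound is optimal. These results concern the worst case, and the sharp bound is asymptotic. We have run no experiments on image data and do not claim that the figures in [2] contain ghosts. It remains open whether Theorem 1 holds for the leading mode, and how far the exponent $5$ in Theorem 3 can be reduced.

## References

[1] J. Zhang, C. T. Li, F. Farnia. An interpretable evaluation of entropy-based novelty of generative models. ICML, 2024.

[2] J. Zhang, M. Jalali, C. T. Li, F. Farnia. Unveiling differences in generative models: a scalable differential clustering approach. CVPR, 2025. arXiv:2405.02700.

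[3] A. Rahimi, B. Recht. Random features for large-scale kernel machines. NeurIPS, 2007.

[4] M. Lotfian, M. Jalali, F. Farnia. PromptSplit: revealing prompt-level disagreement in generative models. arXiv:2602.04009.

[5] Y. Wu, M. Jalali, F. Farnia. KODA: contrastive representation comparison and alignment for vision-language foundation models. arXiv:2606.04180.

[6] T. Shi, M. Belkin, B. Yu. Data spectroscopy: eigenspaces of convolution operators and clustering. Ann. Statist., 2009.

[7] J.-M. Combes, L. Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. Comm. Math. Phys., 1973.

[8] S. Demko, W. Moss, P. Smith. Decay rates for inverses of band matrices. Math. Comp., 1984.

[9] A. Martinez. *An Introduction to Semiclassical and Microlocal Analysis*. Springer, 2002.

[10] V. Likhosherstov et al. Chefs' random tables: non-trigonometric random features. NeurIPS, 2022.

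[11] T. Hangelbroek, F. Narcowich, J. Ward. Kernel approximation on manifolds I: bounding the Lebesgue constant. SIAM J. Math. Anal., 2010.

[12] R. Platte, T. Driscoll. Polynomials and potential theory for Gaussian radial basis function interpolation. SIAM J. Numer. Anal., 2005.

[13] F. Natterer. *The Mathematics of Computerized Tomography*. Wiley, 1986.

[14] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

## A. Proofs

Both constructions below produce a signed measure first. The following lemma converts it into a pair of models.

**Lemma 1.** *Let $\mu$ be a finitely supported signed measure of total mass $1-\rho$. Suppose that $y\ne z$, $\mu(y)<0$ and $\mu_+(\mathbb R^d)+|\mu(y)|\le1$. Then $\mu=P-\rho Q$ for probability measures with $0<P(y)<Q(y)$ and $\operatorname{supp}P\subseteq\mathcal N\cup\{y,z\}$.*

*Proof.* Let $\mu_0\ge0$ have total mass $1-\mu_+(\mathbb R^d)$, with mass $|\mu(y)|/\rho$ at $y$ and the rest at $z$. Take $P=\mu_++\mu_0$ and $Q=(\mu_-+\mu_0)/\rho$. ∎

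### A.1. Proof of Theorem 1

Shrink the given square to a closed square $S$ on which $k(a_0,\cdot)>0$ for some $a_0\in S$. For $a\in S$, put $u_a=k(a,\cdot)/k(a_0,\cdot)$. These continuous functions separate the points of $S$. Indeed, if they all agreed at $x\ne x'$, then $\phi(x)/k(a_0,x)-\phi(x')/k(a_0,x')$ would be orthogonal to both $\phi(x)$ and $\phi(x')$. It would then vanish, contrary to linear independence.

**Step 1: two of these functions have a joint image of positive area.** We follow the argument behind Nöbeling's projection theorem. It uses Lebesgue's covering theorem: if finitely many closed sets cover a square and none meets two opposite sides, then three of them share a point.

By compactness, there are $a_1,\dots,a_p$ and $\delta>0$ such that points on opposite sides of $S$ always differ by more than $\delta$ in some $u_{a_i}$. Suppose that every pair $(u_{a_i},u_{a_j})$ has an image of area zero. Then for almost every $s\in\mathbb R^p$, no $x\in S$ satisfies $u_{a_i}(x)\in s_i+\delta\mathbb Z$ for two different indices $i$.

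Pull back the closed cubes of the grid $s+\delta\mathbb Z^p$ under $(u_{a_1},\dots,u_{a_p})$. This gives a finite closed cover of $S$ in which no set meets opposite sides and no point lies in three sets, a contradiction. After relabeling, $F=(u_{a_1},u_{a_2})$ therefore has a compact image $E=F(S)$ of area $|E|>0$.

**Step 2: an interpolant that overshoots.** For $w\in E$, let $x(w)$ be its lexicographically least preimage, which is a Borel choice. Define

$$\Phi(w)=\frac{\phi(x(w))}{k(a_0,x(w))}\quad(w\in E),\qquad \Phi(w)=0\quad(w\notin E).$$

Then $\Phi\in L^2(\mathbb R^2;\mathcal H)$. For a unit vector $\theta\in\mathbb R^2$ and $t\in\mathbb R$, put

$$g_{\theta,t}=\theta_1\phi(a_1)+\theta_2\phi(a_2)-t\,\phi(a_0),\qquad V_{\theta,t}=\frac1\varepsilon\int\chi\Bigl(\frac{\theta\cdot w-t}{\varepsilon}\Bigr)\Phi(w)\,dw,$$

where $\chi(s)=s\,\mathbf 1\{|s|\le1\}$. Since $\langle\Phi(w),g_{\theta,t}\rangle=\theta\cdot w-t$ on $E$,

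$$\langle V_{\theta,t},g_{\theta,t}\rangle=\int_E\chi\Bigl(\frac{\theta\cdot w-t}{\varepsilon}\Bigr)^2dw .$$

Let $I_\theta=(\min_S\theta\cdot F,\ \max_S\theta\cdot F)$. These intervals lie in a fixed bounded set and have length at least $|E|/\operatorname{diam}E$. For small $\varepsilon$, each $w\in E$ thus has an interval of length $\varepsilon$ on one side of $\theta\cdot w$ inside $I_\theta$. Hence

$$\int_{I_\theta}\langle V_{\theta,t},g_{\theta,t}\rangle\,dt\ge\varepsilon|E|/3. \tag{2}$$

We now use the classical half-derivative gain of the Radon transform [13]. The Fourier transform of $V_{\theta,t}$ in $t$ is $\hat\chi(-\varepsilon s)\hat\Phi(s\theta)$. Plancherel's theorem and polar coordinates give

$$\iint\|V_{\theta,t}\|^2\,dt\,d\theta=\frac\varepsilon\pi\int_{\mathbb R^2}\frac{|\hat\chi(\varepsilon|\xi|)|^2}{\varepsilon|\xi|}\,\|\hat\Phi(\xi)\|^2\,d\xi=o(\varepsilon). \tag{3}$$

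The last step is dominated convergence, since $|\hat\chi(s)|\le\min\{1,|s|\}$.

Let $\Pi_{\theta,t}$ be the orthogonal projection onto the closed span of $\phi(x)$, for $x$ in the strip

$$\{x\in S:\ 0<|\theta\cdot F(x)-t|\le\varepsilon\}.$$

Its range contains $V_{\theta,t}$, so $\langle V_{\theta,t},g_{\theta,t}\rangle\le\|V_{\theta,t}\|\,\|\Pi_{\theta,t}g_{\theta,t}\|$. By (2), (3) and Cauchy–Schwarz,

$$\varepsilon^{-1}\sup_{\theta,\ t\in I_\theta}\|\Pi_{\theta,t}g_{\theta,t}\|^2\to\infty\qquad(\varepsilon\to0).$$

We can therefore choose $\varepsilon$, $\theta$, $t\in I_\theta$ and a finite subset $T$ of the strip so that $\|g\|^2/\varepsilon$ is as large as we wish, where $g$ is the projection of $g_{\theta,t}$ onto $\operatorname{span}\phi(T)$. Since $S$ is connected and $t\in I_\theta$, the function $g_{\theta,t}$ takes both signs on the strip. Enlarging $T$ cannot decrease $\|g\|$, so we may assume that both signs occur on $T$.

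On $T$ we have $g=g_{\theta,t}$, so $0<|g|\le\varepsilon\max_S k(a_0,\cdot)$ there. On the other hand,

$$\|g\|^2=\langle g,g_{\theta,t}\rangle=\theta_1g(a_1)+\theta_2g(a_2)-t\,g(a_0),$$

and $t$ is bounded. For a suitable choice, some $y\in\{a_0,a_1,a_2\}$ thus satisfies $|g(y)|>A\max_T|g|$. In particular, $y\notin T$.

**Step 3: the interpolant is a novel mode.** Put $f=g-\varepsilon'\operatorname{sign}(g(y))\,\phi(y)$. For small $\varepsilon'>0$, this function is nonzero on $T$, takes both signs there, and satisfies $|f(y)|>A\max_T|f|$. By continuity it has a zero $z\in S$.

Write $f=\sum_{a\in T\cup\{y\}}c_a\phi(a)$ and set $w_a=c_a/f(a)$, so that $w_y<0$. Define

$$\mu=\lambda\sum_a w_a\delta_a+\Bigl(1-\rho-\lambda\sum_a w_a\Bigr)\delta_z .$$

Then $K(f\mu)=\lambda f$. For small $\lambda>0$, Lemma 1 applies and gives $\operatorname{supp}P\subseteq T\cup\{y,z\}$. ∎

### A.2. Proof of Theorem 2: Upper Bound

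From now on $k$ is Gaussian. By scaling, take $\sigma=1$, and write $L=\log(1/\tau)$. All constants and all $o(\cdot)$ terms as $L\to\infty$ are uniform in $d$, $P$ and $Q$.

**Lemma 2.** *Let $\|F\|_{\mathcal H}\le1$ and $0<\theta<1$. A subset of $\{F^2\ge\theta\}$ with pairwise distances greater than $\sqrt{2\log(2/\theta)}$ has at most $2/\theta$ points.*

*Proof.* For $p$ such points $z_j$, we have $p^2\theta\le\|\sum_j\operatorname{sign}(F(z_j))\phi(z_j)\|^2\le p+p^2\theta/2$. ∎

Fix $0<\gamma<\pi/\sqrt2$. Choose $\kappa\in(1,2)$ and $\beta\in(1/\sqrt2,1)$ so that

$$\vartheta:=\frac{\gamma\sqrt\kappa}{\sqrt2\,\beta}<\frac\pi2 .$$

Put $\alpha=\sqrt{1-\beta^2}$ and $c=\frac12\cos\vartheta$. For independent standard Gaussian vectors $G,\xi$ in $\mathbb R^d$, define

$$\Psi_x=\exp\bigl((\alpha G+i\beta\xi)\cdot x-\alpha^2|x|^2\bigr),\qquad Z=\frac{G}{2\alpha}-\frac{i\xi}{2\beta}.$$

The density $|\Psi_x|^2$ shifts $G$ by $2\alpha x$. Hence, for every measurable $H\ge0$,

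$$\mathbb E\bigl[H(Z)|\Psi_x|^2\bigr]=\mathbb E\,H(x+Z). \tag{4}$$

**Lemma 3 (a dimension-free weight).** *Let $L$ be large and let $h_0:\mathbb R^d\to[0,L^{3/2}]$ be $1$-Lipschitz. There are $\bar s\le2L^{3/4}$ and an entire function $\Theta$ on $\mathbb C^d$ with the following properties. Put*

$$\bar h(x)=\mathbb E\,h_0(x+\bar sG),\qquad W(x)=\mathbb E\,\Theta(x+Z),\qquad \mathcal B=\{\operatorname{Re}\Theta<c|\Theta|\}.$$

*Then, uniformly in $h_0$ and in $x,x'\in\mathbb R^d$:*

*(a) $\mathbb E[\Theta(Z)\Psi_x\overline{\Psi_{x'}}]=W(x)\,k(x,x')$.*

*(b) $0<W(x)\le2$, $\ W(x)=\exp(-\gamma\bar h(x)/\sqrt L+o(L))$, and $\ \mathbb E|\Theta(x+Z)|\le2W(x)$.*

*(c) $\mathbb E[|\Theta(x+Z)|\,\mathbf 1_{\mathcal B}(x+Z)]=o(e^{-L})\,W(x)$.*

*Proof.* Set $s=L^{3/4}$, $M=\lceil L^{5/4}\rceil$ and $\eta=\gamma/\sqrt L$. The function $h(x)=\mathbb E\,h_0(x+sG)$ is $1$-Lipschitz on $\mathbb R^d$. It extends to an entire function with $|h(z)|\le L^{3/2}e^{|\operatorname{Im}z|^2/2s^2}$. Define

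$$\Theta=(1-\eta h/M)^M .$$

*Part (a).* Completing the square shifts $G$ by $\alpha(x+x')$ and $\xi$ by $i\beta(x-x')$. This shifts $Z$ by $x$ and produces the factor

$$\exp\Bigl(\tfrac{\alpha^2}2|x+x'|^2-\tfrac{\beta^2}2|x-x'|^2-\alpha^2|x|^2-\alpha^2|x'|^2\Bigr)=k(x,x').$$

The complex shift is valid because $|\Theta(z)|\le2^Me^{M|\operatorname{Im}z|^2/2s^2}$ and $M/s^2\to0$.

*Moments of $h(x+Z)$.* We may write $Z=Y+\zeta$ with independent summands. Here $\zeta=(G'-i\xi)/(2\beta)$ with $G'$ another standard Gaussian vector, and $Y$ is a real centered Gaussian with covariance $vI$, where $v=\frac1{4\alpha^2}-\frac1{4\beta^2}>0$. Take $\bar s^2=s^2+v$, so that $\bar h(x)=\mathbb E\,h(x+Y)$.

For real $w$, let $a_{\mathbf j}$ be the coefficients of $h_0(w+s\,\cdot)$ in the orthonormal Hermite basis. The Gaussian Poincaré inequality gives $\sum_{\mathbf j\ne0}a_{\mathbf j}^2\le s^2$. The Hermite generating function gives

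$$h(w+\zeta)=\sum_{\mathbf j}a_{\mathbf j}\,\frac{(\zeta/s)^{\mathbf j}}{\sqrt{\mathbf j!}} .$$

The coordinates of $\zeta$ are independent circular complex Gaussians of variance $1/(2\beta^2)\le1$. The monomials $\zeta^{\mathbf j}/\sqrt{\mathbf j!}$ are therefore orthogonal and have norm at most one. So the part of degree $j\ge1$ has $L^2$ norm at most $s^{1-j}$.

By hypercontractivity [14], the $L^p$ norm of a Gaussian polynomial of degree $j$ is at most $(p-1)^{j/2}$ times its $L^2$ norm, for $p\ge2$. We sum over $j\ge2$, conditionally on $w=x+Y$, to obtain

$$h(x+Z)=h(x+Y)+\nabla h(x+Y)\cdot\zeta+\mathcal R,\qquad \|\mathcal R\|_p\le\frac{2p}{s}\quad(2\le p\le s^2/4). \tag{5}$$

Together with Gaussian concentration for the Lipschitz function $h(x+\cdot)$, this gives $\|h(x+Z)-\bar h(x)\|_p\le C\sqrt p$ for $1\le p\le s^2/4$.

*Part (b).* Factor $\Theta(x+Z)=W_0(x)(1-D/M)^M$, where

$$W_0(x)=\Bigl(1-\frac{\eta\bar h(x)}M\Bigr)^M,\qquad D=\frac{\eta\,(h(x+Z)-\bar h(x))}{1-\eta\bar h(x)/M}.$$

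Since $0\le\eta\bar h\le\gamma L$, we have $W_0\le1$ and $W_0=\exp(-\eta\bar h+O(L^{3/4}))$. Also $\|D\|_p\le C\eta\sqrt p$ for $1\le p\le s^2/4$. For any fixed integer $q\ge1$, we have $qM\le s^2/4$ when $L$ is large, so

$$\mathbb E(1+|D|/M)^{qM}\le1+\sum_{j=1}^{qM}\frac{(Cq\eta\sqrt j)^j}{j!}=1+o(1). \tag{6}$$

Now $|(1-D/M)^M-1|\le(1+|D|/M)^M-1$. By (6) with $q=1$, both $W(x)$ and $\mathbb E|\Theta(x+Z)|$ equal $(1+o(1))W_0(x)$. The symmetry $\xi\mapsto-\xi$ shows that $W$ is real. This proves (b).

*Part (c).* Consider the three conditions

$$|\nabla h(x+Y)\cdot\xi|\le\sqrt{2\kappa L},\qquad |\mathcal R|\le L^{1/3},\qquad |D|\le L^{1/3}.$$

The first fails with probability at most $e^{-\kappa L}$, since $|\nabla h|\le1$ and $\xi$ is independent of $Y$. Each of the others fails with probability at most $e^{-2L}$ for large $L$, by Markov's inequality with $p=2L$.

When all three hold, $M\log(1-D/M)=-D+o(1)$, and (5) gives

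$$|\operatorname{Im}D|\le(1+o(1))\,\eta\Bigl(\frac{\sqrt{2\kappa L}}{2\beta}+L^{1/3}\Bigr)=\vartheta+o(1).$$

In that case $x+Z\notin\mathcal B$. Hence $\Pr(x+Z\in\mathcal B)\le3e^{-\kappa L}$. Choose $q$ with $\kappa(1-1/q)>1$. Hölder's inequality and (6) then prove (c). ∎

**Lemma 4 (approximate modes).** *Fix $\rho\ge1$ and $b>\sqrt2/\pi$, and let $L$ be sufficiently large. Let $\lambda\ge\tau$, let $f$ be Borel with $|f|\le1$, and put $e=\lambda f-K(f\mu)$. Suppose that*

$$\operatorname{dist}(y,\mathcal N)\ge bL^{3/2},\qquad e(y)^2\le\tau^5,\qquad \int e^2\,d|\mu|\le\tau^5 .$$

*Then $f(y)^2\le\frac14\bigl(\int f^2\,d\mu_++\tau\bigr)$.*

*Proof.* We may assume $y=0$ and $b\le1$. Put $R=bL^{3/2}$ and $\nu=f\mu$, and fix $\gamma\in(1/b,\pi/\sqrt2)$.

*Choice of weight.* Let $\mathcal N'=\mathcal N\cap\{(K\nu)^2\ge\tau^5\}$. Since $\|K\nu\|_{\mathcal H}\le1+\rho$, Lemma 2 gives points $z_1,\dots,z_p\in\mathcal N'$, with $\log(p+1)=O(L)$, such that every point of $\mathcal N'$ is within $O(\sqrt L)$ of one of them. Apply Lemma 3 to

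$$h_0(x)=\min\Bigl\{R,\ \max\Bigl(0,\ \frac{z_1\cdot x}{|z_1|},\dots,\frac{z_p\cdot x}{|z_p|}\Bigr)\Bigr\}.$$

The Gaussian maximal inequality gives $\bar h(0)\le\bar s\sqrt{2\log(p+1)}=O(L^{5/4})$. Since $|z_j|\ge R$, we also have $\bar h\ge R-O(\sqrt L)-\bar s$ on $\mathcal N'$. Therefore

$$W(0)\ge e^{-o(L)},\qquad W\le e^{-\gamma bL+o(L)}\ \text{ on }\mathcal N'. \tag{7}$$

*Energy estimate.* Let $X=\int\Psi_x\,d\nu(x)$ and $\mathcal E=\mathbb E[|\Theta(Z)||X|^2]$. Equation (4) and part (b) justify the use of Fubini's theorem below. By part (a),

$$\mathbb E\bigl[\Theta(Z)|X|^2\bigr]=\int W\,K\nu\,d\nu .$$

We have $\operatorname{Re}\Theta\ge c|\Theta|-2|\Theta|\mathbf 1_{\mathcal B}$ and $|X|^2\le(1+\rho)\int|\Psi_x|^2f(x)^2\,d|\mu|(x)$. So (4) and part (c) give, for large $L$,

$$c\,\mathcal E\le\int W\,(\lambda f-e)f\,d\mu+\frac\tau2\int Wf^2\,d|\mu| .$$

Use $|ef|\le\frac\tau2f^2+\frac1{2\tau}e^2$, together with $W\le2$ and $\lambda\mu+\tau|\mu|\le2\lambda\mu_+$. This yields

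$$c\,\mathcal E\le2\lambda\int Wf^2\,d\mu_++\tau^4. \tag{8}$$

*Evaluation at the origin.* Part (a) gives $W(0)K\nu(0)=\mathbb E[\Theta(Z)\overline X]$. By Cauchy–Schwarz and part (b), $K\nu(0)^2\le2\mathcal E/W(0)$. Since $\lambda f=K\nu+e$ and $\lambda\ge\tau$, inequalities (7) and (8) imply

$$f(0)^2\le e^{o(L)}\Bigl(\tau^{-1}\int Wf^2\,d\mu_++\tau^2\Bigr).$$

On $\mathcal N\setminus\mathcal N'$ we have $f^2\le2\tau^{-2}(\tau^5+e^2)$, so this set contributes at most $8\tau^3$ to the integral. On $\mathcal N'$ we use (7). Thus

$$f(0)^2\le e^{o(L)}\Bigl(e^{-(\gamma b-1)L}\int f^2\,d\mu_++\tau^2\Bigr).$$

Since $\gamma b>1$, the lemma follows. ∎

Now let $f$ be a unit-norm novel mode with eigenvalue at least $\tau$. Then $e=0$, and (1) gives $\tau\le\int f^2\,d\mu_+\le\sup_{\mathcal N}f^2$. If $\operatorname{dist}(y,\mathcal N)\ge bL^{3/2}$, Lemma 4 gives $f(y)^2\le\frac12\sup_{\mathcal N}f^2$, so $y$ is not a ghost. Since $b>\sqrt2/\pi$ was arbitrary, the upper bound follows. ∎

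### A.3. Proof of Theorem 2: Lower Bound

We work on a line in $\mathbb R^d$. Fix $\varepsilon\in(0,1)$ and put

$$t=\frac{\pi^2}{2(1-\varepsilon)L},\qquad J=\Bigl\lfloor\frac{(1-\varepsilon)\pi^2}{2t^2}\Bigr\rfloor,\qquad m_i=i+t\quad(1\le i\le J).$$

Take $L$ large enough that $t\le1/2$, and define

$$f(u\sqrt t)=e^{-tu^2/2}\prod_{i=1}^J\bigl(\cosh(tm_i)-\cosh(tu)\bigr).$$

**Only one weight is positive.** The product is a Laurent polynomial in $e^{tu}$ whose coefficient of $e^{jtu}$ has sign $(-1)^j$ for $|j|\le J$. Hence $f=\sum_{|j|\le J}c_j\phi(j\sqrt t)$ with $\operatorname{sign}c_j=(-1)^j$.

We have $f(0)>0$. For $0<|j|\le J$, exactly $|j|-1$ factors are negative at $u=j$. So the weights $w_j=c_j/f(j\sqrt t)$ satisfy $w_0>0$ and $w_j<0$ for $j\ne0$.

**The weights are small enough.** Because the signs alternate,

$$\sum_j|c_j|\,k(u\sqrt t,j\sqrt t)=e^{-tu^2/2}\prod_{i=1}^J\bigl(\cosh(tm_i)+\cosh(tu)\bigr).$$

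At $u=j$ the left side is at least $|c_j|$. Dividing by $|f(j\sqrt t)|$ gives

$$|w_j|\le\prod_{i=1}^J\coth\frac{t|m_i-j|}2\,\coth\frac{t|m_i+j|}2 .$$

The numbers $\pm m_i$ are at distance $t$ from the distinct integers $\pm i$. At most one of these integers equals $j$, and at most two are at any given distance $l\ge1$ from $j$. The function $\log\coth(s/2)$ is positive, decreasing and convex, and its integral over $(0,\infty)$ is $\pi^2/4$. Therefore

$$\log|w_j|\le\log\coth\frac{t^2}2+2\sum_{l\ge1}\log\coth\frac{t(l-\frac12)}2\le O(\log L)+\frac{\pi^2}{2t}.$$

It follows that $\sum_j|w_j|\le e^{(1-\varepsilon)L+O(\log L)}$. For large $L$, the measure

$$\mu^*=2\tau\sum_jw_j\delta_{j\sqrt t}$$

thus has total variation at most $1/4$. It satisfies $K(f\mu^*)=2\tau f$. Since only one weight is positive, $2\tau$ is the only positive eigenvalue, and it is simple.

**There is a distant peak.** Let $u=J+(\log2)/t$, $y=u\sqrt t$ and $\ell(s)=-\log(1-e^{-s})$. We use the identity

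$$\cosh a-\cosh b=\tfrac12e^a(1-e^{-a-b})(1-e^{-a+b})$$

in each factor of $f(y)$ and $f(0)$. This gives

$$\log\frac{|f(y)|}{f(0)}=-\frac{\log^22}{2t}-\frac{Jt}2-Jt^2+\sum_{i=1}^J\Bigl[2\ell(tm_i)-\ell\bigl(t(u-m_i)\bigr)-\ell\bigl(t(u+m_i)\bigr)\Bigr].$$

The function $\ell$ is decreasing and integrable, and $Jt\to\infty$. After multiplication by $t$, the three sums of values of $\ell$ are Riemann sums. They converge respectively to

$$\int_0^\infty\ell=\frac{\pi^2}6,\qquad \int_{\log2}^\infty\ell=\operatorname{Li}_2(\tfrac12)=\frac{\pi^2}{12}-\frac{\log^22}2,\qquad 0 .$$

Consequently,

$$t\log\frac{|f(y)|}{f(0)}\ \to\ -\frac{(1-\varepsilon)\pi^2}4+\frac{\pi^2}3-\frac{\pi^2}{12}=\frac{\varepsilon\pi^2}4>0 .$$

So $|f(y)|>2f(0)$ for large $L$, and

$$y\ge J\sqrt t=\Bigl((1-\varepsilon)^{5/2}\frac{\sqrt2}\pi+o(1)\Bigr)L^{3/2}. \tag{9}$$

**Normalizing the mass.** Keep $L$ fixed. For a large integer $B$, let $U_B$ be uniform on $\{-B,-2B,\dots,-B^2\}$, and put

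$$\mu=\mu^*-B^{-1}\delta_y+\bigl(1-\rho-\mu^*(\mathbb R)+B^{-1}\bigr)U_B .$$

This measure has total mass $1-\rho$, and $\mu_+(\mathbb R)\le\frac12+B^{-1}$. Lemma 1, with $z=-B$, provides $P$ and $Q$.

As $B\to\infty$, the covariance operator of $U_B$ tends to zero in norm. For large $B$, the leading eigenvalue of $\Lambda$ is therefore simple and at least $\tau$. Its eigenfunction, suitably scaled, converges to $f$ in $\mathcal H$ and hence uniformly.

Since $f$ vanishes at infinity, $y$ is eventually the unique top-scoring point of $\operatorname{supp}P$. Finally, $0\in\mathcal N\subseteq(-\infty,0]$, so $\operatorname{dist}(y,\mathcal N)=y$. Letting $\varepsilon\to0$ in (9) completes the proof. ∎

### A.4. Proof of Theorem 3

Put $\tilde k(x,x')=\tilde\phi(x)^\top\tilde\phi(x')$ and

$$\Delta(x)=\int|\tilde k(x,x')-k(x,x')|\,d|\mu|(x').$$

Let $\tilde C_P$ and $\tilde C_Q$ be the population averages of $\tilde\phi\tilde\phi^\top$. Consider the $n+3$ quantities

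$$\|\tilde C_X-\tilde C_P\|_F,\quad \|\tilde C_Y-\tilde C_Q\|_F,\quad \|\Delta\|_{L^2(|\mu|)},\quad \Delta(x_1),\dots,\Delta(x_n).$$

Condition on the frequencies for the first two, and on the samples for the others. Each quantity is then a function of $N\in\{n,m,r\}$ independent variables. Its mean is $O(N^{-1/2})$ by a variance computation, and changing one variable changes it by $O(1/N)$. The constants depend only on $\rho$. For large enough $C$, McDiarmid's inequality and a union bound show that all these quantities are at most $\tau^{5/2}/(2+\rho)^2$ with probability at least $1-\delta$.

On this event, let $\tilde\Lambda u=\lambda u$ with $|u|=1$ and $\lambda\ge\tau$. Put $f=u^\top\tilde\phi$, so that $|f|\le1$. The residual $e=\lambda f-K(f\mu)$ satisfies

$$|e(x)|\le\|\tilde C_X-\tilde C_P\|_F+\rho\|\tilde C_Y-\tilde C_Q\|_F+\Delta(x).$$

So both residual conditions of Lemma 4 hold when $y$ is any test sample. If $y$ is a top-scoring test sample, then

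$$f(y)^2\ge u^\top\tilde C_Xu\ge\tau,\qquad \int f^2\,d\mu_+\le u^\top\tilde C_Pu\le f(y)^2+\tau\le2f(y)^2 .$$

If $\operatorname{dist}(y,\mathcal N)\ge bL^{3/2}$, Lemma 4 would give $f(y)^2\le\frac34f(y)^2$, which is impossible. This proves the guarantee.

For sharpness, take the pair from A.3, and let $\hat\mu$ be the empirical version of $\mu$. On the finite set $\operatorname{supp}P\cup\operatorname{supp}Q$, the values of FINC's leading eigenfunction form a leading eigenvector of the matrix $[\tilde k(a,a')\hat\mu(a')]$. As $n,m,r\to\infty$, this matrix converges in probability to $[k(a,a')\mu(a')]$, whose leading eigenvalue is simple and, for large $B$, exceeds $\tau$. Since $P(y)>0$, the ghost $y$ is sampled and has the top score with probability tending to one. By (9), the guarantee fails for every $b<\sqrt2/\pi$. ∎

### A.5. Proof of Proposition 1

Lemma 2 with $\theta=\lambda/2$ gives $p\le4/\lambda$. By maximality, $f^2<\lambda/2$ on the part of $\operatorname{supp}P$ outside $\bigcup_jB_j$. Since $\mu\le P$, equation (1) gives

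$$\sum_j\int_{B_j}f^2\,d\mu\ge\lambda/2 .$$

The largest term is therefore at least $\lambda^2/8$. Its cell has positive $\mu_+$-measure, so it meets $\mathcal N$. ∎
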